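# What Partial-Synchronous Log-Linear Learning Selects When Moving Is Costly

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial-synchronous binary log-linear learning (P-SBLLL), several players test actions in one joint trial and then accept or reject them independently. The algorithm was proposed for robots that pay for every move, but its convergence analysis contains no movement cost. We ask what it selects when this cost is included. Above an explicit cost threshold, it behaves like asynchronous learning in a *perceived game*, where each utility is averaged with the best utility that the other players' trials can produce. In every potential game with complete action sets, the stochastically stable states are then exactly the maximizers of the potential plus the sum of the players' best-case payoffs. The threshold is sharp and depends only on one-step utility changes. Passing to the perceived game is an invertible operation. For arbitrary constrained action sets, this yields utilities under which the unmodified algorithm selects exactly the potential maximizers. Below the threshold, selection can fail even with separable utilities, and we determine the worst loss in that case up to a bounded additive term.

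## 1. Introduction

Potential games are a standard model for distributed optimization in multi-agent systems (Monderer and Shapley, 1996). Log-Linear Learning (LLL) is useful in this setting because its stochastically stable states maximize the potential (Blume, 1993). The classical guarantee requires *asynchrony*, meaning that one player updates at a time, and *completeness*, meaning that every action is always available. Binary LLL (BLLL) removes the second requirement (Marden and Shamma, 2012). Finite-time guarantees are also known for asynchronous updates (Maddux et al., 2024).

Asynchrony is harder to remove. Independent revisions can destroy the selection of potential maximizers (Alós-Ferrer and Netzer, 2010). Selection is recovered if the revision probabilities vanish sufficiently fast with the temperature, even when players only compare realized payoffs (Marden and Shamma, 2012). If everybody revises at every step, the logit process is reversible exactly in local interaction games, where its stationary distribution has a closed form (Auletta et al., 2012).

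P-SBLLL drops both requirements and keeps the revision probabilities fixed (Hasanbeig and Pavel, 2018). Its authors prove that it selects the potential maximizers when utilities are separable, and state an extension under homogeneity and monotonicity assumptions. They then apply it to robots whose utilities include the energy spent on moving. This term depends on the transition as well as the action profile, so their convergence analysis does not cover it. We ask which states P-SBLLL selects in its presence.

Switching costs have been studied for best-response dynamics with mutations. There they can preserve the selection of the risk-dominant equilibrium and shorten the time needed to reach a long-run equilibrium (Norman, 2003, 2009). In P-SBLLL they have a different effect. A costly move is accepted mostly when other players' trials make it look as good as possible, and those players then reject their own trials. The result is a form of optimism. Optimism has been deliberately built into cooperative reinforcement learning (Lauer and Riedmiller, 2000; Kapetanakis and Kudenko, 2002), whereas here it arises from the joint trial.

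Let $L$ be the largest change in a utility during one joint step, and let $E\le L$ be the largest change caused by the other players alone. Our contributions are as follows.

- If every move costs at least $L+E$, then P-SBLLL reduces to an explicit asynchronous process in every finite game (Theorem 3). In a potential game with complete action sets, the stable states are exactly the maximizers of
$$\Phi(\alpha)+\sum_i\max_{\beta^{-i}}u^i(\alpha^i,\beta^{-i})$$
(Theorem 4). To our knowledge, no exact selection formula valid for all potential games was known for a log-linear rule with independent, non-vanishing revisions.
- We invert the resulting bias. For every potential game, every reversible and connected system of constraints, and every positive cost, we construct utilities under which P-SBLLL selects exactly the potential maximizers (Theorem 7).
- We show that the threshold $L+E$ cannot be lowered for any values of $L$ and $E$ (Theorems 8 and 9). For a separable player with cost $K<L$, the worst loss is asymptotically $DK(L-K)/(L+3K)$, where $D$ is the length of its longest simple path of moves.

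## 2. Background

Let $\mathcal I=\{1,\dots,N\}$ be the set of players. Player $i$ has a finite action set $\mathcal A^i$ and a utility $u^i:\mathcal A\to\mathbb R$, where $\mathcal A=\prod_i\mathcal A^i$ and $|\mathcal A|\ge2$. We write $\alpha=(\alpha^i,\alpha^{-i})$ and $[x]_+=\max\{x,0\}$.

From action $a$, player $i$ can reach the constrained action set $\mathcal A^i_c(a)$, which contains $a$. We put $\mathcal A_c(\alpha)=\prod_i\mathcal A^i_c(\alpha^i)$. The action sets are *complete* if $\mathcal A_c^i(a)=\mathcal A^i$ for all $i$ and $a$. The following standard assumption holds throughout.

**Assumption 1.** For each player, $b\in\mathcal A^i_c(a)$ if and only if $a\in\mathcal A^i_c(b)$, and the resulting graph on $\mathcal A^i$ is connected.

### 2.1 Potential Games

**Definition (Potential Game).** A function $\Phi:\mathcal A\to\mathbb R$ is a potential of the game if $u^i(\alpha')-u^i(\alpha)=\Phi(\alpha')-\Phi(\alpha)$ whenever $\alpha$ and $\alpha'$ differ only in the action of player $i$.

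The utilities are *separable* if each $u^i$ depends only on $\alpha^i$.

### 2.2 Learning in Games

Let $\tau>0$ be the temperature and put $\epsilon=e^{-1/\tau}$. Consider an irreducible Markov chain on $\mathcal A$ in which each feasible transition between distinct states has probability $\Theta(\epsilon^{R(\alpha\to\alpha')})$ as $\epsilon\to0$. We call such a transition an *edge* and call $R$ its *resistance*.

The *stochastic potential* $\gamma(\alpha)$ is the least total resistance of a spanning tree directed towards $\alpha$. By the Markov chain tree formula, the stationary distribution satisfies
$$\pi_\epsilon(\alpha)=\Theta\big(\epsilon^{\gamma(\alpha)-\min\gamma}\big).\tag{1}$$
A state is *stochastically stable* if its stationary probability does not tend to zero. The stable states are therefore the minimizers of $\gamma$ (Young, 1993).

**Definition (Balanced Function).** Given $W:\mathcal A\to\mathbb R$, the *level* of an edge $\alpha\to\alpha'$ is $W(\alpha)+R(\alpha\to\alpha')$. The function $W$ is *balanced* if, for every nonempty proper subset $C\subset\mathcal A$, the least level of an edge leaving $C$ equals the least level of an edge entering $C$.

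These are the order balance equations of Connors and Kumar (1989); see also Schneider and Schneider (1991). We include a proof of the known facts that we need.

**Lemma 1.** *On a strongly connected directed graph with given resistances, the following hold.*

*(a) $W$ is balanced if and only if $W-\gamma$ is constant.*

*(b) $W$ is balanced if every edge lies on a directed cycle whose levels do not exceed its own.*

*(c) Suppose $W$ is balanced and new edges are added. If, for each new edge $\alpha\to\alpha'$, the old graph has a path from $\alpha$ to $\alpha'$ whose levels do not exceed that of the new edge, then $W$ remains balanced.*

**Proof:** (a) The continuous-time chain with rates $\epsilon^R$ satisfies (1). Its stationary flows into and out of $C$ are equal, and comparing their exponents shows that $\gamma$ is balanced.

Conversely, let $W$ be balanced. Shift it so that $\min(W-\gamma)=0$, and let $C=\{W=\gamma\}$. Replacing $\gamma$ by $W$ preserves the level of each edge leaving $C$ and strictly raises the level of each edge entering $C$. Both functions are balanced, so $C=\mathcal A$.

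(b) A cycle that crosses the boundary of $C$ does so in both directions. Hence neither least level can be smaller than the other.

(c) If a new edge leaves or enters $C$, then some edge of its path does the same at no greater level. Neither least level changes. $\square$

## 3. P-SBLLL with Movement Cost

We use the algorithm defined in Section 3 of Hasanbeig and Pavel (2018). At state $\alpha$, each player wakes independently with probability $rp^i(\alpha^i)$. An awake player draws a trial action $\beta^i$ uniformly from $\mathcal A_c^i(\alpha^i)$. A sleeping player has $\beta^i=\alpha^i$. We call $\beta$ the *joint trial*.

**Assumption 2.** The revision probabilities lie in $(0,1)$ and do not depend on $\tau$. Moving from $a$ to $b$ costs player $i$ an amount $k^i(a,b)=k^i(b,a)\ge0$. Staying is free, and past costs are sunk.

This assumption also holds throughout. It includes the energy cost $K^i|a-b|$ of the original case study. Let $K$ be the least cost of a feasible move. The cost is *uniform* if every move costs $K$.

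Each player with $\beta^i\ne\alpha^i$ evaluates its net gain
$$g^i(\alpha,\beta)=u^i(\beta)-u^i(\alpha)-k^i(\alpha^i,\beta^i).$$
Independently of the others, it adopts $\beta^i$ with probability
$$\frac{\exp(g^i(\alpha,\beta)/\tau)}{1+\exp(g^i(\alpha,\beta)/\tau)},\tag{2}$$
and otherwise keeps $\alpha^i$.

The two constants of the introduction are
$$L=\max_{i,\alpha}\ \max_{\beta\in\mathcal A_c(\alpha)}|u^i(\beta)-u^i(\alpha)|,\qquad E=\max_{i,\alpha}\ \max_{\substack{\beta\in\mathcal A_c(\alpha)\\ \beta^i=\alpha^i}}|u^i(\beta)-u^i(\alpha)|.$$
The utilities are separable exactly when $E=0$.

**Definition (Perceived Game).** The *optimistic utility* and the *perceived utility* of player $i$ are
$$\bar u^i(\alpha)=\max_{\substack{\beta\in\mathcal A_c(\alpha)\\ \beta^i=\alpha^i}}u^i(\beta),\qquad \tilde u^i=\frac{u^i+\bar u^i}{2}.$$
The *perceived game* is the game with utilities $\tilde u^i$.

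### 3.1 Convergence Analysis

The resistance formula of Hasanbeig and Pavel (2018) counts only iterations in which every trial is accepted. This suffices for separable utilities. In general a rejected trial can change another player's decision, so it must be counted too.

**Lemma 2.** *Let $\alpha'\in\mathcal A_c(\alpha)$ differ from $\alpha$ on a nonempty set $S$ of players. Then*
$$R(\alpha\to\alpha')=\min_\beta\Big\{\sum_{i\in S}[-g^i(\alpha,\beta)]_++\sum_{j\notin S:\ \beta^j\ne\alpha^j}[g^j(\alpha,\beta)]_+\Big\},\tag{3}$$
*where $\beta$ ranges over the profiles in $\mathcal A_c(\alpha)$ that agree with $\alpha'$ on $S$.*

**Proof:** Every joint trial in $\mathcal A_c(\alpha)$ has a positive probability independent of $\tau$. It leads to $\alpha'$ exactly when it agrees with $\alpha'$ on $S$, the players in $S$ accept, and all other players who tried a new action reject. By (2), an acceptance has probability $\Theta(\epsilon^{[-g^i]_+})$ and a rejection has probability $\Theta(\epsilon^{[g^i]_+})$. Multiplying over players and summing over trials gives (3). $\square$

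For a feasible move $\alpha\to\alpha'$ of a single player $i$, define
$$\rho(\alpha\to\alpha')=k^i(\alpha^i,\alpha'^i)+u^i(\alpha)-\bar u^i(\alpha').\tag{4}$$
The *reduced process* has only these unilateral edges, with resistances $\rho$.

**Theorem 3.** *In any finite game with $K\ge L+E$, P-SBLLL and the reduced process have the same stochastic potential, up to an additive constant. If the perceived game has a potential $\Psi$, then*
$$\pi_\epsilon(\alpha)=\Theta\big(\epsilon^{2(\max\Psi-\Psi(\alpha))}\big),\tag{5}$$
*and the stochastically stable states are exactly the maximizers of $\Psi$.*

**Proof:** Since $K\ge L$, every net gain is nonpositive. Rejections therefore contribute nothing to (3), and
$$R(\alpha\to\alpha')=\min_\beta\sum_{i\in S}\big(k^i(\alpha^i,\alpha'^i)+u^i(\alpha)-u^i(\beta)\big).\tag{6}$$
For $S=\{i\}$ this equals (4). Every summand in (6) is at least $K-L\ge E$, so $\rho\ge E$.

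Let $W$ be the stochastic potential of the reduced process, and let $z\to z'$ be one of its edges. Every edge leaving $z'$ has level at least $W(z')+E$. Balance at the set $\{z'\}$ gives
$$W(z')+E\le W(z)+\rho(z\to z').\tag{7}$$

We now apply Lemma 1(c) to the edges on which several players move. Take such an edge $\alpha\to\alpha'$, number its movers $1,\dots,d$, and let $\beta$ attain (6). Put
$$r_j=k^j(\alpha^j,\alpha'^j)+u^j(\alpha)-u^j(\beta)\ge0,$$
so that $R(\alpha\to\alpha')=r_1+\dots+r_d$. Let $z_j$ be obtained from $\alpha$ by moving the first $j$ of these players. Thus $z_0=\alpha$ and $z_d=\alpha'$.

The trial $\beta$ belongs to $\mathcal A_c(z_j)$ and agrees with $z_j$ in coordinate $j$. Hence $\bar u^j(z_j)\ge u^j(\beta)$. The profile $z_{j-1}$ belongs to $\mathcal A_c(\alpha)$ and agrees with $\alpha$ in coordinate $j$. Hence $u^j(z_{j-1})\le u^j(\alpha)+E$. Since $z_0=\alpha$, we obtain
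$$\rho(z_0\to z_1)\le r_1,\qquad \rho(z_{j-1}\to z_j)\le r_j+E\quad(j\ge2).\tag{8}$$

Let $\ell_j$ be the level of $z_{j-1}\to z_j$. Then $\ell_1\le W(\alpha)+r_1$. For $j\ge2$, (7) and (8) give
$$\ell_j=W(z_{j-1})+\rho(z_{j-1}\to z_j)\le(\ell_{j-1}-E)+(r_j+E)=\ell_{j-1}+r_j.$$
Consequently every $\ell_j$ is at most $W(\alpha)+R(\alpha\to\alpha')$. By Lemma 1(c), $W$ is balanced for P-SBLLL, and Lemma 1(a) proves the first claim.

Finally, the costs are symmetric, so a move of player $i$ satisfies
$$\rho(\alpha\to\alpha')-\rho(\alpha'\to\alpha)=2\big(\tilde u^i(\alpha)-\tilde u^i(\alpha')\big).$$
If the perceived game has potential $\Psi$, then under $-2\Psi$ each reduced edge has the same level as its reverse. This function is balanced by Lemma 1(b), and (1) gives (5). $\square$

Inequality (7) credits each intermediate state with the resistance of leaving it, as in the step-by-step argument of Ellison (2000). Here that credit pays for the externality on the next mover, which is why the threshold does not grow with the number of movers.

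For comparison, asynchronous BLLL with $K\ge L$ has the resistances (4) with $u^i$ in place of $\bar u^i$. In a potential game, $-2\Phi$ is then balanced and the potential maximizers are selected. Any difference from this outcome in Theorem 3 is therefore due to the joint trials.

### 3.2 Selected States

With complete action sets, the perceived game of a potential game always has a potential.

**Theorem 4.** *Consider a finite potential game with potential $\Phi$ and complete action sets. Put $M^i(a)=\max_{\beta^{-i}}u^i(a,\beta^{-i})$. If $K\ge L+E$, then the stochastically stable states of P-SBLLL are exactly the maximizers of*
$$\Phi(\alpha)+\sum_iM^i(\alpha^i).\tag{9}$$
*In particular, $K\ge2$ suffices when all utilities lie in $[0,1]$.*

**Proof:** Completeness gives $\bar u^i(\alpha)=M^i(\alpha^i)$. Half of (9) is thus a potential of the perceived game, and Theorem 3 applies. $\square$

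The selected set does not depend on the revision probabilities. Making them small but fixed does not remove the second term of (9).

As an example, let each player play a symmetric coordination game with all its neighbors in a graph without isolated vertices. Action $A$ earns $a$ against $A$ and $b$ against $B$. Action $B$ earns $c$ against $A$ and $d$ against $B$, where $a>c$ and $d>b$. Put $m_A=\max\{a,b\}$ and $m_B=\max\{c,d\}$. A pair of neighbors playing $AA$, $BB$ or $AB$ contributes to (9) the respective amounts
$$a-c+2m_A,\qquad d-b+2m_B,\qquad m_A+m_B.$$
The third is below the average of the first two. Hence all-$A$ is the unique stable state exactly when $a-c+2m_A>d-b+2m_B$. For $(a,b,c,d)=(5,0,3,3)$, LLL selects the risk-dominant action $B$, while P-SBLLL selects the payoff-dominant action $A$.

There is also a closed form for constrained agents that interact through their relative positions. Let every action set be a finite abelian group, such as a periodic grid. Let $\mathcal A_c^i(a)=a+B$, where $B=-B$ contains $0$ and generates the group. Suppose
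$$u^i(\alpha)=f^i(\alpha^i)+\sum_{j\ne i}w^{ij}(\alpha^i-\alpha^j),\qquad w^{ij}(z)=w^{ji}(-z).$$
This game has the potential $\Phi(\alpha)=\sum_if^i(\alpha^i)+\sum_{i<j}w^{ij}(\alpha^i-\alpha^j)$. Define
$$h^{ij}(z)=\max_{e\in B}w^{ij}(z+e)-w^{ij}(z)\ge0.$$

**Corollary 5.** *If $K\ge L+E$, the stable states of this game are exactly the maximizers of*
$$\Phi(\alpha)+\frac12\sum_{i<j}h^{ij}(\alpha^i-\alpha^j).$$
*Their potential is within $\frac12\sum_{i<j}\max_zh^{ij}(z)$ of the maximum.*

**Proof:** The other players' trials can be optimized separately, so $\bar u^i(\alpha)=u^i(\alpha)+\sum_{j\ne i}h^{ij}(\alpha^i-\alpha^j)$. Since $B=-B$, we have $h^{ij}(z)=h^{ji}(-z)$. The displayed function is therefore a potential of the perceived game, and Theorem 3 applies. Comparing its values at a stable state and at a maximizer of $\Phi$ gives the bound. $\square$

For a fixed number of players with Lipschitz interactions, this bound vanishes as the grid is refined. In other games a fine grid need not remove the bias, as the minimum-effort game shows.

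**Proposition 6.** *Let two players move by unit steps on $\{0,\dots,n\}$, with*
$$u^i(\alpha)=\min\{\alpha^1,\alpha^2\}-c\alpha^i,\qquad \tfrac12<c<\tfrac34,$$
*and uniform cost $K\ge3$. The unique potential maximizer is $(0,0)$, but the unique stable state is $(n,n)$.*

**Proof:** Write $\langle m,d\rangle$ for a state with $m=\min\{\alpha^1,\alpha^2\}$ and $d=|\alpha^1-\alpha^2|$. The potential is $(1-2c)m-cd$, which proves the first claim.

Here $L\le1+c$ and $E\le1$, so Theorem 3 applies. With $j$ denoting the other player, $\bar u^i(\alpha)=\min\{\alpha^i,\alpha^j+1\}-c\alpha^i$. We show that
$$W\langle m,d\rangle=(4c-3)m+\theta(d),\qquad\theta(d)=2cd-\min\{d,1\},$$
is balanced for the reduced process. Note that $\theta(0)=0$ and that $\theta$ is strictly increasing. The table lists all types of reduced edges.

| Edge | $\rho-K$ | Level minus $K+(4c-3)m$ |
|---|---|---|
| $\langle m,d\rangle\to\langle m,d+1\rangle$ | $c-1$ | $\theta(d)+c-1$ |
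| $\langle m,d+1\rangle\to\langle m,d\rangle$ | $-c-\min\{d,1\}$ | $\theta(d)+c-1$ |
| $\langle m,d+1\rangle\to\langle m+1,d\rangle$ | $c-1$ | $2cd+3c-2$ |
| $\langle m+1,d\rangle\to\langle m,d+1\rangle$ | $1-c$ | $\theta(d)+3c-2$ |

Keep the first two rows, and the last two rows for $d=0$. These edges form a strongly connected graph in which each edge has the same level as its reverse. Thus $W$ is balanced on it.

A remaining edge joins $\langle m,d+1\rangle$ and $\langle m+1,d\rangle$ with $d\ge1$. In the normalization of the table, its level is at least $\theta(d)+3c-2$. Its endpoints are also joined by a path of retained edges. The higher player descends to $\langle m,1\rangle$, the lower player steps up, and the first player climbs back. In either direction, the levels on these three parts are at most
$$\theta(d)+c-1,\qquad 3c-2,\qquad \theta(d)+5c-4.$$
Since $\frac12<c<1$, each is at most $\theta(d)+3c-2$. Lemma 1 now shows that $W$ is the stochastic potential up to a constant. As $4c-3<0$, its unique minimizer is $\langle n,0\rangle$, the profile $(n,n)$. $\square$

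Take $K=3$ and divide the utilities and the cost by $n$. Then $L$, $E$ and $K$ are all $O(1/n)$, while the loss of potential remains $2c-1$.

### 3.3 Utility Design

A designer who assigns the utilities can cancel the bias exactly, because every game is the perceived game of exactly one game.

**Theorem 7.** *For every finite game $u$ there is a unique game $v$, with the same constrained action sets, such that $\tilde v^i=u^i$ for all $i$. It satisfies $u^i-E\le v^i\le u^i$.*

*Suppose also that $u$ has potential $\Phi$ and that $K>0$. Choose $\lambda>0$ with $\lambda(L+3E)\le K$. Then the stochastically stable states of P-SBLLL with utilities $\lambda v^i$ are exactly the maximizers of $\Phi$.*

**Proof:** Fix a player and its own action, and suppress both in the notation. For profiles $x,y$ of the other players, write $x\sim y$ if $y$ can be reached from $x$ in one joint step. This relation is reflexive and symmetric. We must solve
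$$v(x)+\max_{y\sim x}v(y)=2u(x).\tag{10}$$
Define $v$ recursively, in decreasing order of $u$, by
$$v(x)=\min\Big(\{u(x)\}\cup\{2u(x)-v(y):\ y\sim x,\ u(y)>u(x)\}\Big).\tag{11}$$
Clearly $v\le u$. Also $v\ge u-E$, because $2u(x)-v(y)\ge2u(x)-u(y)\ge u(x)-E$ for $y\sim x$.

Let $y\sim x$. If $u(y)>u(x)$, then (11) gives $v(x)+v(y)\le2u(x)$. If $u(y)\le u(x)$, the same inequality follows from $v\le u$. Equality holds for $y=x$ when $v(x)=u(x)$, and otherwise for a profile $y$ attaining (11). This proves (10).

Conversely, let $v$ solve (10). Taking $y=x$ shows that $v\le u$, and (10) also bounds $v(x)$ by every other term in (11). If $v(x)<u(x)$, a maximizer $y$ in (10) satisfies
$$u(y)\ge v(y)=2u(x)-v(x)>u(x).$$
So in all cases $v(x)$ equals one of the terms in (11). Thus $v$ obeys the recursion and is unique.

Since $0\le u^i-v^i\le E$, the two constants of the game $\lambda v$ are at most $\lambda(L+E)$ and $2\lambda E$. Its perceived game is $\lambda u$, with potential $\lambda\Phi$. Theorem 3 completes the proof. $\square$

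The recursion uses only player $i$'s own utility function and the movement constraints. It can be computed before play, and the learning rule is unchanged. For complete action sets it gives $v^i(\alpha)=2u^i(\alpha)-M^i(\alpha^i)$.

## 4. Movement Cost Below the Threshold

Below $L+E$, accepted joint moves can affect the stochastic potential. Below $L$, a second effect appears even for a single player. We treat these in turn.

### 4.1 Sharpness of the Threshold

**Theorem 8.** *For all $0<E\le L$, there is a two-player potential game with complete action sets and these constants in which (5) fails for every uniform cost $K\in[L,L+E)$. Moreover, the constant $2$ in Theorem 4 cannot be replaced by a smaller number.*

**Proof:** Put $b=E$ and $c=L-E$. Let $\alpha^i\in\{0,1\}$ and $u^i(\alpha)=b\alpha^j-c\alpha^i$, where $j$ is the other player. This game has the required constants. Its perceived game has potential $-c(\alpha^1+\alpha^2)$, so (5) would give $\gamma(11)-\gamma(00)=4c$.

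Put $s=K+c-b\ge0$ and
$$W(00)=0,\qquad W(10)=W(01)=2c,\qquad W(11)=K+3c-2b.$$
Since $K\ge L$, formula (6) applies. Up to exchanging the players, the edges are as follows.

| Edge | Resistance | Level |
|---|---|---|
| $00\to10$ | $s$ | $s$ |
| $10\to00$ | $K-b-c$ | $s$ |
| $00\to11$ | $2s$ | $2s$ |
| $11\to10$ | $K-c$ | $2s$ |
| $10\to11$ | $K+c$ | $K+3c$ |
| $11\to00$ | $2(K+b-c)$ | $3K+c$ |
| $10\to01$ | $2K$ | $2K+2c$ |

The first four rows and their mirror images form a strongly connected graph that satisfies Lemma 1(b), with all levels at most $2s$. The other edges have levels at least $2s$, because $b+c\le K<2b+c$. By Lemma 1(c) and (a),
$$\gamma(11)-\gamma(00)=K+3c-2b<4c.$$

For the last claim, take $b=1$, $0<c\le\frac15$ and $K=2-4c$. Then $W(11)=-c$, so $11$ is the unique stable state, although $00$ is the unique maximizer of (9). After the utilities are shifted and scaled into $[0,1]$, the cost becomes $(2-4c)/(1+c)$. This tends to $2$ as $c\to0$. $\square$

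### 4.2 Separable Utilities

With separable utilities the players evolve independently, so it suffices to consider one player. Its utility maximizers are selected when $K=0$ (Hasanbeig and Pavel, 2018), and also when $K\ge L$ by Theorem 3. The guarantee fails at every cost in between.

**Theorem 9.** *Consider one player whose utility changes by at most $L>0$ per move, with uniform cost $0\le K\le L$. Let $D$ be the number of edges in a longest simple path of its constraint graph. Every stochastically stable action $a$ satisfies*
$$\max u-u(a)\le D\,\frac{K(L-K)}{L+3K}\le\frac{DL}{9}.\tag{12}$$
*For all $0<K<L$ and $D\ge1$, there is an example on a path whose unique stable action attains the first bound up to an additive error $L+K$. The second inequality is an equality at $K=L/3$.*

**Proof:** A move that changes the utility by $\Delta$ has resistance $[K-\Delta]_+$. The resistance of its reverse exceeds this by
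$$\psi(\Delta)=[K+\Delta]_+-[K-\Delta]_+.$$
Put $\sigma=(L+3K)/(L+K)\in[1,2]$. Then
$$\psi(\Delta)\le2K+\sigma(\Delta-K)\qquad(|\Delta|\le L).\tag{13}$$
Indeed, $\psi$ is piecewise linear with breakpoints $\pm K$. Equality holds in (13) at $-L$ and $K$. The inequality holds at $-K$ because $\sigma\le2$, and at $L$ because $\sigma\ge1$.

We use the standard path reversal (Marden and Shamma, 2012). Take a minimum resistance tree rooted at $a$. It contains a path from a utility maximizer to $a$, with increments $\Delta_1,\dots,\Delta_m$ and $m\le D$. Reversing this path gives a tree rooted at the maximizer. Since $a$ is stable, the resistance cannot decrease. By (13),
$$0\le\sum_{j=1}^m\psi(\Delta_j)\le DK(2-\sigma)-\sigma\big(\max u-u(a)\big).$$
This is the first inequality of (12). The second is equivalent to $(L-3K)^2\ge0$.

For the example, let $p$ be the largest integer strictly below $2KD/(L+3K)$. On the path $0,\dots,D$, let $u$ fall by $L$ on each of the first $p$ edges and rise by $K$ on each remaining edge. On a path, balance gives
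$$\gamma(j+1)-\gamma(j)=-\psi\big(u(j+1)-u(j)\big).$$
Thus $\gamma$ first increases and then strictly decreases, and
$$\gamma(D)-\gamma(0)=p(L+K)-2K(D-p)<0.$$
Hence $D$ is the unique stable action. Since $p\ge2KD/(L+3K)-1$, its loss is at least
$$u(0)-u(D)=p(L+K)-KD\ge D\,\frac{K(L-K)}{L+3K}-(L+K).\qquad\square$$

The function $\psi$ explains the failure. It doubles utility differences of size at most $K$, but adds only $K$ to the size of larger ones. A long gentle slope can therefore outweigh a higher but steeper one.

## 5. Case Study

### 5.1 Problem Formulation

We return to the coverage problem of Hasanbeig and Pavel (2018). To isolate the effect of movement cost, we take the worth function $f>0$ as known, omit the flags that mark visited cells, and let each robot cover its own cell. There are $N\ge2$ robots moving between adjacent cells of a connected grid with at least $N$ cells. Their utility, apart from the movement cost, becomes
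$$u^i(\alpha)=f(\alpha^i)\big(1-o^i(\alpha)\big),\tag{14}$$
where $o^i(\alpha)$ is the number of other robots in cell $\alpha^i$. The overlap term makes this utility non-separable.

If $n_l$ robots occupy cell $l$, a potential is $\Phi=\sum_lf(l)\sum_{t=1}^{n_l}(2-t)$. Its maximizers occupy $N$ cells of greatest worth and so maximize the covered worth. Let $f_1\ge f_2\ge\cdots$ be the worths in decreasing order.

### 5.2 Learning Process

**Proposition 10.** *Let the robots follow P-SBLLL with utilities (14) and $K\ge L+E$. Every stable state covers at least $2/3$ of the optimal worth, and this constant is best possible. If $f_1>2f_N$, every stable state has two robots in the same cell.*

*If instead the robots use $v^i(\alpha)=f(\alpha^i)(1-2o^i(\alpha))$ and $K\ge L+3E$, with $L$ and $E$ computed from (14), then the stable states are exactly the optimal configurations.*

**Proof:** Every other robot has a trial action outside cell $\alpha^i$, so $\bar u^i(\alpha)=f(\alpha^i)$. The perceived game therefore has the potential
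$$\Psi=\sum_lf(l)\sum_{t=1}^{n_l}\frac{3-t}{2}.$$
Successive robots in cell $l$ contribute $f(l)$, then $f(l)/2$, and then nonpositive amounts. By Theorem 3, a state is stable exactly when its contributions are $N$ largest members of the multiset of all numbers $f(l)$ and $f(l)/2$. If $f_1/2>f_N$, some cell must be occupied twice.

Suppose a stable state has $r$ doubly occupied cells, and hence $N-r$ occupied cells. An empty cell is worth no more than any occupied cell, and at most half as much as any doubly occupied cell. An optimal configuration is thus obtained by covering $r$ further cells. Together these add at most half of the worth already covered, which gives the ratio $2/3$.

For sharpness, take $N=2r$, give $r$ cells worth $1$, and give all others worth $\frac12-\eta$ with $\eta>0$ small. The stable states put two robots in each of the first $r$ cells. They cover the fraction $1/(\frac32-\eta)$ of the optimum.

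Finally, $\bar v^i(\alpha)=f(\alpha^i)$, so $\tilde v^i=u^i$. Theorem 7 with $\lambda=1$ proves the last claim. $\square$

The robots behave as if overlap were half as costly as it is, and doubling the overlap penalty corrects this. For larger covering ranges, recursion (11) supplies the correction.

## 6. Conclusion

When each move costs at least $L+E$, the long-run behavior of P-SBLLL is governed by trials that are rejected. They make each player act on the average of its actual and optimistic utilities. This gives an exact selection formula for every potential game with complete action sets, and an exact correction for constrained action sets. The threshold is optimal.

Below the threshold we have determined the worst loss for separable utilities, but we have not characterized the stable states of general games. It also remains open whether, above the threshold, the bias vanishes on fine grids for all smooth potential games. Corollary 5 establishes this for pairwise interactions through relative positions, and Proposition 6 shows that Lipschitz continuity alone is not enough.
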